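# Functional principal components from a few fixed grids: optimal rates and a gap between $L_2$ and the supremum norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** If $n$ noisy curves are recorded on one common grid of $p$ points, the eigenvalues and principal components of a $\gamma$-Hölder covariance kernel carry a discretization error of order $p^{-\gamma}$. We determine how far this error drops when the curves may be distributed over $m$ deterministic grids of $p$ points. We assume Gaussian curves and errors, smoothness $\gamma\ge1$ on the whole square, and a fixed index with a spectral gap.

For $m\le p^\theta$ with $\theta<1/\gamma$, the best design has discretization error $(mp)^{-\gamma}$ for the eigenvalue and for the principal component in $L_2$, as if every curve had been recorded at all $mp$ points. The exponent $1/\gamma$ is sharp. The same error is attained in $L_q$, $2<q<\infty$, if $\theta<2/(q\gamma)$. In the supremum norm, however, the optimal discretization error is $(\sqrt m\,p)^{-\gamma}$.

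For $p\ge4\lceil\gamma\rceil$ and all $n$ and $m$ we obtain the full minimax rates. They are exact up to constants in the supremum norm, and up to a factor $m^\eta$, with $\eta>0$ arbitrary, for the eigenvalue and in $L_2$.

## 1 Introduction

The theory of functional principal components (FPCs) for discretely observed curves centres on two sampling schemes, which Cai and Yuan (2011) contrasted for the mean function.

In the synchronous scheme all curves share one grid of $p$ points. Holzmann and Wilk (2026) transfer the covariance kernel rates of Berger and Holzmann (2024) to the FPCs and prove that the result is optimal in the supremum norm. Rates in $L_2$ are due to Belhakem et al. (2025) and Bourarach et al. (2026). All these rates contain the discretization error $p^{-\gamma}$, and Holzmann and Wilk show that even the eigenvalues do not escape it.

In the asynchronous scheme each curve has its own random design points. Under suitable smoothness the eigenvalues are then $\sqrt n$-estimable from a bounded number of points per curve (Hall, Müller and Wang, 2006). For the FPCs see also Li and Hsing (2010) and Yan and Yao (2026).

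We ask how much asynchrony it takes to remove the discretization error. The curves may be distributed over $m$ fixed grids of $p$ points, for example $m$ measurement schedules, and we optimize over the grids and the estimator. We are not aware of published minimax results for this problem.

Two answers suggest themselves. The design has $mp$ time points, which suggests the error $(mp)^{-\gamma}$. But a covariance is identified only at the $mp^2$ pairs of points that share a grid, which suggests the bivariate interpolation error $(\sqrt m\,p)^{-\gamma}$. Both answers occur. For Gaussian data, kernels of smoothness $\gamma\ge1$ on $[0,1]^2$, a fixed separated eigenvalue and $p\ge4\lceil\gamma\rceil$, the optimal discretization errors are as follows.

| Target | Discretization error | Range of $m$ |
|---|---|---|
| eigenvalue | $(mp)^{-\gamma}$ | $m\le p^\theta$, $\theta<1/\gamma$ |
| FPC in $L_q$, $2\le q<\infty$ | $(mp)^{-\gamma}$ | $m\le p^\theta$, $\theta<2/(q\gamma)$ |
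| FPC in the supremum norm | $(\sqrt m\,p)^{-\gamma}$ | all $m$ |

In the first two rows nothing is lost, although only a fraction $1/m$ of the $(mp)^2$ pairs is ever observed. In the third row no fixed design can compensate for the missing pairs. So the $L_2$-rate and the supremum-norm rate, which agree up to a logarithm on one grid, can differ polynomially on several.

The upper bounds combine multilevel interpolation (Smolyak, 1963) with the fact that a weight matrix which is spectrally close to the all-ones matrix sparsifies every bounded positive semidefinite matrix (Bhattacharjee et al., 2023). Those authors sample single entries along an expander graph. Our entries must come in a few principal submatrices, and then nonnegative weights are too inaccurate. The main new step is a construction of signed weights that overcomes this obstacle.

Section 2 gives a perturbation bound and shows how to recover the covariance operator from a few grids. Section 3 states the lower and upper bounds. The proofs are in Section 4, and the case of many grids is treated in an appendix.

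## 2 From covariances on several grids to functional principal components

### 2.1 Covariance kernels and interpolation

Let $Z$ be a centered Gaussian process on $[0,1]$ with continuous covariance kernel $\Gamma$. Write $T_G$ for the integral operator with kernel $G$. The eigenvalues of $T_\Gamma$ are $\lambda_1\ge\lambda_2\ge\dots\ge0$, with normalized eigenfunctions $\phi_k$ and gaps $\delta_k=\min_{j\ne k}|\lambda_j-\lambda_k|\le\lambda_k$. For a bounded measurable kernel put
$$\|G\|_*=\max\Big(\sup_x\int|G(x,y)|\,dy,\ \sup_y\int|G(x,y)|\,dx\Big).$$
By Schur's test, $\|T_G\|_{q\to q}\le\|G\|_*$ for $1\le q\le\infty$.

Throughout, $\gamma\ge1$ and $d=\lceil\gamma\rceil$. The class $\mathcal H(\gamma,L)$ consists of the functions on $[0,1]^2$ whose partial derivatives up to order $d-1$ are bounded by $L$, and whose derivatives of order $d-1$ are Hölder continuous with exponent $\gamma-d+1$ and constant $L$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the class parameters, the noise level and the fixed exponents.

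Divide $[0,1]$ into $J$ equal *cells*. For an offset $\zeta\in(0,1)$, each cell contains $d$ of the nodes $(\nu-1+\zeta)/(dJ)$, $1\le\nu\le dJ$. Let $I_J^\zeta f$ be the cellwise polynomial interpolant of degree less than $d$. Its Lagrange coefficients are bounded uniformly in $J$ and $\zeta$, so Taylor's formula gives
$$\|(I_J^\zeta\otimes I_J^{\zeta'})\Gamma-\Gamma\|_\infty\lesssim J^{-\gamma},\qquad\Gamma\in\mathcal H(\gamma,L).\tag{1}$$

Suppose that $\Lambda f=\sum_\nu\alpha_\nu f(t_\nu)$ annihilates polynomials of degree less than $d$, with $\sum|\alpha_\nu|\lesssim1$ and $|t_\nu-x|\le h$. Subtracting the Taylor polynomial of $\Gamma$ at $(x,x)$ shows that
$$\mathbb E(\Lambda Z)^2=(\Lambda\otimes\Lambda)\Gamma\lesssim h^\gamma.\tag{2}$$

### 2.2 Perturbation theory in terms of the residual

Holzmann and Wilk (2026, Proposition 1) bound the error of an FPC by the supremum norm of the kernel error. Our kernel estimates will be inaccurate in that norm. We therefore combine their use of the eigen-equation with classical residual bounds (Parlett, 1998).

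**Proposition 1.** *Let $\|\Gamma\|_\infty\le L$ and $\delta_k\ge\delta>0$. Let $\Delta$ be a bounded symmetric kernel with $\|\Delta\|_*\le\delta/4$. Then the $k$-th largest eigenvalue $\hat\lambda_k$ of $T_{\Gamma+\Delta}$ is positive and simple. If its normalized eigenfunction satisfies $\langle\hat\phi_k,\phi_k\rangle\ge0$, then for $2\le q\le\infty$,*
$$\|\hat\phi_k-\phi_k\|_q\lesssim\|T_\Delta\phi_k\|_q,\qquad
|\hat\lambda_k-\lambda_k-\langle T_\Delta\phi_k,\phi_k\rangle|\lesssim\|T_\Delta\phi_k\|_2^2 .$$

### 2.3 Recovering the covariance operator from a few grids

Fix $\beta>1$, and let $r$ be the integer with $r-1\le\beta<r$. Let $\ell=2^K$ and $P$ be positive integers with
$$P\ge\ell^\beta(K+1)^{2r+4}.\tag{3}$$

**Levels.** Level $j\in\{0,\dots,K\}$ has $J_j=2^{-j}\ell P$ cells, so that level $0$ is the finest. Fix one rational and one irrational offset, with interpolation operators $I_J$ and $I'_J$. The two families have no node in common. Put
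$$D_j=I_{J_j}-I_{J_{j+1}}\quad(j<K),\qquad D_K=I_P,$$
and define $D'_j$ likewise. On a cell of level $j$, the functions $D_jf$ and $D_j'f$ each depend on $f$ through at most $2d$ nodes. We call these the nodes of the cell.

**Grids.** There are $r\ell$ grids, labelled $(t,z)\in[r]\times[\ell]$, where $[\ell]=\{1,\dots,\ell\}$. Let
$$c_j=\lceil2^j/(j+1)^2\rceil\quad(j<K),\qquad c_K=\ell .$$
For each $t$, every cell of level $j$ receives a subset of $[\ell]$ of size $c_j$. Write $S_{j,t}(x)$ for the subset of the cell containing $x$. The grid $(t,z)$ consists of the nodes of all cells, of all levels, for which $z\in S_{j,t}$. Define
$$w_{j,t}(x,z)=\frac{\ell}{c_j}\mathbf 1\{z\in S_{j,t}(x)\},\qquad h_j(x,\mathbf z)=\prod_{t=1}^r\big(w_{j,t}(x,z_t)-1\big),\quad\mathbf z\in[\ell]^r .$$
The average of $w_{j,t}(x,\cdot)$ is $1$. Let $H_j:L_2[0,1]\to L_2([\ell]^r)$ be the operator with kernel $h_j$, where $[\ell]^r$ carries the uniform probability.

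**Lemma 2.** *Under (3), the subsets can be chosen such that, for all $j$ and $\mathbf z$,*
$$\int_0^1\prod_{t=1}^rw_{j,t}(x,z_t)\,dx\lesssim1,\qquad\|H_j\|^2\lesssim2^{-\beta j}.\tag{4}$$
*Every grid then involves at most $C_0P$ cells and at most $C_0P$ points, where $C_0=C_0(\beta,\gamma)$.*

The proof shows that independent uniform subsets work with high probability. We fix one such choice, which does not depend on $\Gamma$.

**Weights.** Set
$$V_{ij,t}(x,y)=\frac{\ell\,|S_{i,t}(x)\cap S_{j,t}(y)|}{c_ic_j},\qquad W_{ij}=1-\prod_{t=1}^r(1-V_{ij,t}),$$
and
$$\Gamma_{ij}=(D_i\otimes D'_j)\Gamma,\qquad\tilde\Gamma=\sum_{i,j=0}^KW_{ij}\,\Gamma_{ij}.$$
The weight $W_{ij}(x,y)$ vanishes unless the cells of $x$ and $y$ belong to a common grid. Hence $\tilde\Gamma$ uses $\Gamma$ only at pairs of distinct points that share a grid.

**Theorem 3.** *Let $\gamma\ge1$, $2\le q<\infty$ and $\beta>q\gamma/2$, and assume (3). For every covariance kernel $\Gamma\in\mathcal H(\gamma,L)$,*
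$$\|T_{\tilde\Gamma}-T_\Gamma\|_{q\to q}\lesssim(\ell P)^{-\gamma},\qquad\|\tilde\Gamma-\Gamma\|_*\lesssim P^{-\gamma}.$$
*Moreover, $\|W_{ij}\|_*\lesssim1$ for all $i,j$.*

**Remark** (On the weights). At level $j$ the proof needs $\|T_{W_{jj}-1}\|_{2\to2}$ to be smaller than $2^{-\gamma j}$. Suppose that $W\ge0$ has integral one and is supported on $r\ell$ sets $E\times E$ with $|E|\le\epsilon=C_02^j/\ell$. One of these sets has mass at least $1/(r\ell)$, so $\|T_{W-1}\|_{2\to2}\ge(r\ell\epsilon)^{-1}-\epsilon$. This is of order $2^{-j}$ when $2^j\ll\sqrt\ell$. Nonnegative weights, such as the inverse frequencies $V_{ij,t}$, are therefore insufficient for this argument when $\gamma>1$.

The inclusion–exclusion formula for $W_{ij}$ multiplies the errors of $r$ such weightings while it only adds their numbers of grids. The device is modelled on the product property of the theta function of Lovász (1979).

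## 3 Optimal rates for designs with $m$ grids

### 3.1 The model

A *design with $m$ grids* assigns to curve $l$ a non-random set $X_l\subset[0,1]$ of at most $p$ points, such that at most $m$ of the sets $X_1,\dots,X_n$ are distinct. We observe
$$Y_l(x)=\mu(x)+Z_l(x)+\varepsilon_{l,x},\qquad x\in X_l,\quad l=1,\dots,n.$$
The $Z_l$ are independent copies of $Z$. The errors are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of the $Z_l$. The mean $\mu$ is unknown and arbitrary.

Fix $k$. Let $\mathcal P$ be the class of these models with $\Gamma\in\mathcal H(\gamma,L)$ and $\delta_k\ge\delta$. We assume $0<\delta\le c(\gamma,k)L$ for a sufficiently small constant. This is the Gaussian class of Holzmann and Wilk (2026). Following their treatment of signs, put
$$\operatorname{dist}_q(f,g)=\min(\|f-g\|_q,\|f+g\|_q).$$
The minimax risks are
$$R_\lambda=\inf\,\sup_{\mathcal P}\mathbb E|\hat\lambda-\lambda_k|,\qquad R_q=\inf\,\sup_{\mathcal P}\mathbb E\operatorname{dist}_q(\hat\phi,\phi_k),$$
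where the infima run over all designs with $m$ grids and all estimators. We always take $n,p\ge2$ and $m\ge1$, and write
$$s_q=n^{-1/2}+(np)^{-\frac\gamma{2\gamma+1}}\quad(q<\infty),\qquad s_\infty=n^{-1/2}+\Big(\frac{\log(np)}{np}\Big)^{\frac\gamma{2\gamma+1}},$$
$$\rho_{m,p}=\max\Big((mp)^{-\gamma},\ (mp^2)^{-\frac{\gamma(\gamma+1)}{2\gamma+1}}\Big).$$
Note that $\rho_{m,p}=(mp)^{-\gamma}$ exactly when $m\le p^{1/\gamma}$.

### 3.2 Lower bounds

**Theorem 4.** *In the model of Section 3.1 with $\gamma\ge1$, for all $n,m,p$ and $2\le q\le\infty$,*
$$R_\lambda\gtrsim n^{-1/2}+\rho_{m,p},\qquad R_q\gtrsim s_q+\rho_{m,p}+(\sqrt m\,p)^{-\gamma-1/q}.$$

**Remark** (Smoothness across the diagonal). On a single grid it makes no difference to the rates whether $\Gamma$ is smooth on the square or only on the triangle $\{x\le y\}$ (Holzmann and Wilk, 2026). On several grids it does. For the triangle class with $\gamma\ge2$, even the eigenvalue has risk at least of order $(\sqrt m\,p)^{-\gamma}$. This is shown at the end of Section 4.2.

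### 3.3 Upper bounds

Our main result says that a few grids reduce the discretization error as much as their union would.

**Theorem 5.** *In the model of Section 3.1 with $\gamma\ge1$, fix $0<\theta<1/\gamma$ and let $m\le p^\theta$.*

1. *We have $R_\lambda\asymp n^{-1/2}+(mp)^{-\gamma}$.*
2. *If $2\le q<\infty$ and $\theta<2/(q\gamma)$, then $R_q\asymp s_q+(mp)^{-\gamma}$.*
3. *If $n\to\infty$ and $mp/n^{1/(2\gamma)}\to\infty$, there are designs with $m$ grids and estimators such that, for every model in $\mathcal P$,*
$$\sqrt n\,(\hat\lambda-\lambda_k)\xrightarrow{D}\mathcal N(0,2\lambda_k^2).$$

The limit in part 3 is that of the empirical eigenvalue of fully observed, noise-free curves. The next theorem places no restriction on $m$.

**Theorem 6.** *In the model of Section 3.1 with $\gamma\ge1$, let $p\ge4\lceil\gamma\rceil$.*

1. *We have $R_\infty\asymp s_\infty+(\sqrt m\,p)^{-\gamma}$.*
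2. *For every $\eta>0$, $\ R_\lambda\lesssim m^\eta(n^{-1/2}+\rho_{m,p})$ and $R_2\lesssim m^\eta(s_2+\rho_{m,p})$.*

**Example.** Let $\gamma=2$ and $p\asymp n^{1/6+\epsilon}$ with small $\epsilon>0$, and ignore factors $n^{O(\epsilon)}$. On one grid all three rates are $n^{-1/3}$. With $m\asymp n^{1/12}$ grids the optimal rates are $n^{-1/2}$ for the eigenvalue, $n^{-7/15}$ for the FPC in $L_2$, and $n^{-5/12}$ for the FPC in the supremum norm.

**Remark** (Relation to Holzmann and Wilk, 2026). For $m=1$, Theorems 5 and 6 give their rates on the class $\mathcal P$. Their upper bounds for that case hold more widely: for all $\gamma>0$, for non-Gaussian processes, under smoothness on the triangle, and for eigenvalues without a gap.

**Remark** (Optimality). By Theorem 4, the discretization error $(mp)^{-\gamma}$ is unattainable for $m\gg p^{1/\gamma}$, and in $L_q$ also for $m\gg p^{2/(q\gamma-1)}$. So the threshold for $\theta$ in Theorem 5 is sharp for the eigenvalue and for $q=2$, and it must tend to zero as $q\to\infty$. We do not determine it exactly for $2<q<\infty$, and we do not know whether the factor $m^\eta$ can be removed. The lower bounds concern fixed designs, not risks averaged over a random design.

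## 4 Proofs

### 4.1 Proofs for Section 2

*Proof of Proposition 1.* Drop the index $k$, and put $\hat T=T_{\Gamma+\Delta}$ and $\psi=T_\Delta\phi=(\hat T-\lambda)\phi$. By Weyl's inequality, $\hat\lambda\ge3\delta/4$ is simple, and the rest of the spectrum of $\hat T$ has distance at least $3\delta/4$ from $\lambda$.

Write $\phi=a\hat\phi+v$ with $v\perp\hat\phi$. Then $\|v\|_2\le4\|\psi\|_2/(3\delta)\le1/3$. Hence $a\ge1/2$, and $e=\hat\phi-\phi$ satisfies $\|e\|_2\le\sqrt2\|v\|_2$. From $(\hat\lambda-\lambda)a=\langle\psi,\hat\phi\rangle$ we obtain $|\hat\lambda-\lambda|\le2\|\psi\|_2$ and
$$|\hat\lambda-\lambda-\langle\psi,\phi\rangle|=a^{-1}|\langle\psi,\hat\phi-a\phi\rangle|\le2\|\psi\|_2\|v\|_2 .$$

The function $e$ is bounded, and the two eigen-equations give
$$(\hat\lambda-T_\Delta)e=\psi+T_\Gamma e-(\hat\lambda-\lambda)\phi .$$
The left side has $L_q$-norm at least $\delta\|e\|_q/2$. On the right, $\|T_\Gamma e\|_\infty\le L\|e\|_2$ and $\|\phi\|_\infty\le L/\delta$. Since $\|\psi\|_2\le\|\psi\|_q$, the claim follows. ∎

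We use the following consequence of the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). If $A_a$ are independent positive semidefinite random operators in dimension $N$, with $\|A_a\|\le R$, then
$$\mathbb P\Big(\Big\|\sum_aA_a\Big\|\ge u\Big)\le N\,2^{-u/R}\qquad\text{for }u\ge6\Big\|\sum_a\mathbb EA_a\Big\|.\tag{5}$$

*Proof of Lemma 2.* For $j=K$ we have $w_{K,t}=1$ and $h_K=0$, so there is nothing to prove. For $j<K$ choose all subsets independently and uniformly. By (3) and $r-1\le\beta$,
$$\frac{(\ell/c_j)^r}{J_j}\le\frac{(j+1)^{2r}(2^{-j}\ell)^{r-1}}P\le\frac{2^{-\beta j}}{K+1}.\tag{6}$$

The operator $H_jH_j^*$ is the sum, over the cells $a$, of the independent operators $J_j^{-1}h_j(a,\cdot)\otimes h_j(a,\cdot)$. Their norms equal $(\ell/c_j-1)^r/J_j$ and are bounded by (6).

For a single factor $w=w_{j,t}(a,\cdot)$, the operator $\mathbb E[(w-1)\otimes(w-1)]$ on $L_2([\ell])$ is invariant under permutations, annihilates constants and has trace $\ell/c_j-1$. Its norm is therefore $(\ell/c_j-1)/(\ell-1)\le1/c_j$. The $r$ factors are independent and $r>\beta$, so
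$$\|\mathbb EH_jH_j^*\|\le c_j^{-r}\lesssim2^{-\beta j}.$$
For large $C$, (5) gives $\mathbb P(\|H_j\|^2\ge C2^{-\beta j})\le2^{rK-C(K+1)}$.

The integral in (4) has expectation one and is a sum of independent nonnegative variables bounded by (6). It exceeds $C$ with probability at most $2^{-C(K+1)}$. A union bound over $j<K$ and the $2^{rK}$ values of $\mathbf z$ proves (4).

Averaging the first bound in (4) over some coordinates of $\mathbf z$ shows that it holds for every subproduct. In particular $\int w_{j,t}(x,z)\,dx\lesssim1$. Thus a grid involves $O(J_jc_j/\ell)=O(Pc_j2^{-j})$ cells of level $j$, and $\sum_jc_j2^{-j}\lesssim1$. ∎

*Proof of Theorem 3.* We have $V_{ij,t}(x,y)=\ell^{-1}\sum_zw_{i,t}(x,z)w_{j,t}(y,z)$, and each $w$ has average one. Consequently
$$W_{ij}(x,y)-1=(-1)^{r+1}\big\langle h_i(x,\cdot),h_j(y,\cdot)\big\rangle_{L_2([\ell]^r)}.\tag{7}$$
In particular $W_{ij}=1$ if $i=K$ or $j=K$.

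For $S\subseteq[r]$, the subproduct version of (4) gives
$$\int\prod_{t\in S}V_{ij,t}(x,y)\,dy=\ell^{-r}\sum_{\mathbf z}\prod_{t\in S}w_{i,t}(x,z_t)\int\prod_{t\in S}w_{j,t}(y,z_t)\,dy\lesssim1,$$
and likewise for the integral over $x$. Expanding the product in $W_{ij}$ yields $\|W_{ij}\|_*\lesssim1$.

The sum $\sum_{i,j}\Gamma_{ij}$ telescopes to $(I_{J_0}\otimes I'_{J_0})\Gamma$, which by (1) is uniformly within $O((\ell P)^{-\gamma})$ of $\Gamma$. It remains to bound $B_{ij}=(W_{ij}-1)\Gamma_{ij}$ for $i,j<K$.

Here positive semidefiniteness enters, through $\Gamma_{ij}(x,y)=\mathbb E[D_iZ(x)D'_jZ(y)]$. By (2) and the Cauchy–Schwarz inequality,
$$\|B_{ij}\|_*\lesssim(J_iJ_j)^{-\gamma/2}.$$
The sum of these bounds is $O(P^{-\gamma})$, which proves the second claim. By (7), (4) and (2),
$$|\langle f,T_{B_{ij}}g\rangle|=\big|\mathbb E\langle H_i(f\,D_iZ),H_j(g\,D'_jZ)\rangle\big|\lesssim2^{-\beta(i+j)/2}(J_iJ_j)^{-\gamma/2}\|f\|_2\|g\|_2 .$$
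The Riesz–Thorin theorem, between $L_2$ and $L_\infty$, now gives
$$\|T_{B_{ij}}\|_{q\to q}\lesssim2^{-\beta(i+j)/q}(J_iJ_j)^{-\gamma/2}=(\ell P)^{-\gamma}\,2^{-(\beta/q-\gamma/2)(i+j)} .$$
This is summable because $\beta>q\gamma/2$. ∎

### 4.2 Proof of Theorem 4

Fix a design with $m$ grids and take $\mu=0$.

*Step 1: Separation of eigenelements.* Let $e_j(x)=\sqrt2\cos(\pi jx)$ and
$$\Gamma_0=\tau\Big(1+2\sum_{j<k}e_j\otimes e_j\Big),$$
with $\tau$ chosen such that $\Gamma_0$ has Hölder norm $L/2$. Its $k$-th eigenfunction is $1$, with gap $\tau$. Our assumption on $\delta$ is that $\delta\le\tau/2$.

All hypotheses will have the form $\Gamma_0+G$, where $G$ is positive semidefinite with Hölder norm $O(\kappa)$, for a small constant $\kappa$. They belong to $\mathcal P$ by Weyl's inequality. By Proposition 1 their $k$-th eigenfunctions can be taken with values in $[1/2,3/2]$.

Let $\Gamma,\Gamma'$ be two hypotheses, with $k$-th eigenpairs $(\lambda,\phi)$ and $(\lambda',\phi')$, such that $\Delta=\Gamma'-\Gamma$ vanishes outside $[0,1/2]^2$. Then
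$$T_\Delta\phi=(\lambda'-\lambda)\phi+(\lambda'-T_{\Gamma'})(\phi'-\phi).$$
The left side vanishes on $[1/2,1]$, so $|\lambda'-\lambda|\lesssim\|\phi'-\phi\|_q$. Using the identity once more, and also its inner product with $\phi'$, we find
$$\operatorname{dist}_q(\phi,\phi')=\|\phi'-\phi\|_q\gtrsim\|T_\Delta\phi\|_q,\qquad\lambda'-\lambda\ge\frac14\iint\Delta\quad\text{if }\Delta\ge0.\tag{8}$$

Fix a smooth nonzero function $\chi\ge0$ on $\mathbb R$ supported in $[0,1]$. For integers $A\ge B\ge1$ put
$$u_a(x)=\chi(4Ax-a+1),\quad a\in[A],\qquad v_b(x)=\chi\big(4B(x-\tfrac14)-b+1\big),\quad b\in[B].$$
At each point at most one of these functions is nonzero. A combination of the $u_a\otimes u_{a'}$ or of the $u_a\otimes v_b$ with coefficients in $[-1,1]$ has Hölder norm $O(A^\gamma)$. For the $v_b\otimes v_b$ the bound is $O(B^\gamma)$.

*Step 2: Discretization terms.* Call $(a,b)$ *seen* if $u_a(x)v_b(y)\ne0$ for two points $x,y$ of a common grid. At most $\min(mp^2,mpB)$ pairs are seen. Assume that $AB\ge2\min(mp^2,mpB)$, and put
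$$g_b=\sum_{a:\,(a,b)\text{ not seen}}u_a .$$
For an integer $s$ with $1\le s\le\min(B,(A/B)^\gamma)$, let $S$ consist of $s$ indices $b$ with the most unseen pairs. Then $\sum_{b\in S}\int g_b\gtrsim s$. Define
$$G_\pm=\kappa B^{-\gamma}\sum_{b\in S}\big(v_b\pm(B/A)^\gamma g_b\big)^{\otimes2}.$$

These kernels are positive semidefinite. The coefficients of $v_b\otimes v_b$, $u_a\otimes v_b$ and $u_a\otimes u_{a'}$ are bounded in modulus by $\kappa B^{-\gamma}$, $\kappa A^{-\gamma}$ and $\kappa sB^\gamma A^{-2\gamma}\le\kappa A^{-\gamma}$. So the Hölder norms are $O(\kappa)$. The difference
$$\Delta=G_+-G_-=2\kappa A^{-\gamma}\sum_{b\in S}(v_b\otimes g_b+g_b\otimes v_b)\ge0\tag{9}$$
vanishes on $X_l\times X_l$ for every $l$. The two Gaussian laws of the data therefore coincide. By (8) and Jensen's inequality,
$$R_\lambda\gtrsim A^{-\gamma}s/B,\qquad R_q\gtrsim A^{-\gamma}(s/B)^{1/q}.$$

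The following three choices satisfy all the conditions.

- $A=2mp$ and $B=s=1$. This gives $(mp)^{-\gamma}$ for both risks.
- $B=s=\lceil(mp^2)^{\gamma/(2\gamma+1)}\rceil$ and $A=\lceil2B^{(\gamma+1)/\gamma}\rceil$. This gives the second term of $\rho_{m,p}$ for both risks.
- $A=B=\lceil\sqrt{2m}\,p\rceil$ and $s=1$. This gives $R_q\gtrsim(\sqrt m\,p)^{-\gamma-1/q}$.

*Step 3: Sampling terms.* Take $B=1$ and $v=v_1$. First compare $G=\kappa\,v\otimes v$ with $G'=(1+n^{-1/2})G$. The models differ only in the variance of one Gaussian score per curve. By the data processing inequality, their Kullback–Leibler divergence is at most $1/4$. Together with (8), the two-point bound (Tsybakov, 2009, Theorem 2.2) gives the term $n^{-1/2}$ for both risks.

Next let $A\ge16$. At least $A/2$ of the functions $u_a$ are nonzero at no more than $2np/A$ measurements. For $\omega\in\{0,1\}^A$ supported on these indices, let
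$$G_\omega=\kappa\Big(v+A^{-\gamma}\sum_a\omega_au_a\Big)^{\otimes2}.$$
Revealing the Gaussian scores shows that the divergence from the hypothesis $\omega=0$ is $O(\kappa A^{-2\gamma-1}np\,\|\omega\|_1)$.

If $\omega_a\ne\omega'_a$, then $|T_{G_{\omega'}-G_\omega}\phi|\gtrsim\kappa A^{-\gamma}u_a$. By (8), the two eigenfunctions have distance at least of order $\kappa A^{-\gamma}(\|\omega-\omega'\|_1/A)^{1/q}$.

For $q<\infty$ take $A\asymp(np)^{1/(2\gamma+1)}$ and a Varshamov–Gilbert set of vectors $\omega$. For $q=\infty$ take $A\asymp(np/\log(np))^{1/(2\gamma+1)}$, and use zero and the unit vectors. If $\kappa$ is small, the divergences are in both cases at most $1/16$ times the logarithm of the number of nonzero hypotheses. Theorem 2.5 of Tsybakov (2009) gives $R_q\gtrsim A^{-\gamma}$. ∎

*The triangle class.* Let $\gamma\ge2$, and define $\Delta$ by (9) with $A=B=\lceil\sqrt{2m}\,p\rceil$ and $S=[B]$. Then $\Delta''=\partial_x\partial_y\Delta$ is $O(\kappa)$ uniformly. The kernels $\kappa\min(x,y)\pm c\Delta(x,y)$ generate the operators $\mathcal I(\kappa\pm cT_{\Delta''})\mathcal I^*$, where $\mathcal If(x)=\int_0^xf$. For small $c$ they are positive semidefinite, and their Hölder norms on the triangle are $O(\kappa)$. Added to $\Gamma_0$ they yield identical laws, and (8) gives the bound $A^{-\gamma}$ claimed in Section 3.2.

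### 4.3 Proof of Theorem 5

We begin with four reductions that apply to all our upper bounds.

(a) Given a kernel estimate $\hat\Gamma$, we take the $k$-th eigenpair of its symmetrization, or zero if there are fewer than $k$ positive eigenvalues. We clip $\hat\lambda$ to $[0,L]$ and $\hat\phi$ to $[-L/\delta,L/\delta]$. This does not increase the losses and makes them bounded. We may therefore assume that the asserted rate is small, and ignore events of probability $O(1/n)$. Our constructions treat both arguments alike, so each bound for a kernel also holds for its transpose.

(b) We may assume $p\le n$. Otherwise all rates are of order $n^{-1/2}$, and we use one grid with at most $n$ points.

(c) Orthonormal contrasts turn $n_0+1$ curves on the same grid into $n_0$ independent curves from the model with $\mu=0$. We work with these centered curves.

(d) Each grid will carry at least $cn^{1/4}$ curves. By Bernstein's inequality, with probability at least $1-1/n$, all of the at most $n^3$ empirical second moments within grids differ from their expectations by at most $n^{-1/9}$.

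*The estimator.* For parts 1 and 3 put $q=2$. Choose $\beta\in(q\gamma/2,1/\theta)$ and $P=\lfloor p/C_0\rfloor$. The target resolution is
$$J^*=n^{\frac1{2\gamma}}\ \text{ in part 1},\qquad J^*=(np)^{\frac1{2\gamma+1}}\ \text{ in part 2},\qquad J^*=n^{\frac1{2\gamma}}\sqrt P\ \text{ in part 3}.$$
Let $\ell$ be the largest power of two not exceeding $\max(1,\min(m/r,J^*/P))$. Then
$$\ell P\gtrsim\min(mp,J^*),\qquad\ell\lesssim1+J^*/p\lesssim\sqrt n.\tag{10}$$
By (a) and $m\le p^\theta$ we may assume that $p$ is large. Then (3) holds, since $\ell\le p^\theta$ and $\beta\theta<1$.

We use the grids of Section 2.3. They form a design with $m$ grids, because either $r\ell\le m$, or $\ell=1$ and they all coincide. Each of the $r\ell$ labels $g$ receives $n_0=\lfloor n/(r\ell)\rfloor-1$ centered curves.

Let $\nu_{ij}(x,y)$ be the number of labels whose grid involves both the level-$i$ cell of $x$ and the level-$j$ cell of $y$. Put $W_{ij,g}=W_{ij}/\nu_{ij}$ where $g$ is such a label, and $W_{ij,g}=0$ elsewhere. Define
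$$\hat\Gamma(x,y)=\sum_{i,j}\sum_gW_{ij,g}(x,y)\,\frac1{n_0}\sum_{l\text{ on }g}D_iY_l(x)\,D'_jY_l(y).\tag{11}$$
The two families of nodes are disjoint, so the errors cause no bias and $\mathbb E\hat\Gamma=\tilde\Gamma$.

Write $\hat\Gamma-\tilde\Gamma=\Xi=\sum_{i,j}\Xi_{ij}$. On the event in (d), $\|\Xi\|_*\lesssim(K+1)^2n^{-1/9}$. By Theorem 3, Proposition 1 applies on this event, and the bias contributes $O((\ell P)^{-\gamma})$.

*Variances.* The weights vanish on cells that a grid does not involve, so we may compute as if each curve were observed at all nodes. The processes $D_jY$ and $D'_jY$ have bounded variances. Their covariance operators have norm $O(\kappa_j)$, where $\kappa_j=1/J_j$ for $j<K$ and $\kappa_K=1$.

To see this for $j<K$, note that the signal has variance $O(J_j^{-\gamma})$ by (2), and that $\gamma\ge1$. The covariance kernel of the error part is bounded and vanishes unless both arguments lie in the same cell of level $j+1$.

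For jointly Gaussian centered $U,V$ with covariance operators $C_U,C_V$, Isserlis' formula gives
$$\operatorname{Var}\langle U,AV\rangle\le2\|C_U\|\,\|C_V\|\,\|A\|_{\rm HS}^2 .$$
Since $\phi_k$ is bounded and different labels use independent curves,
$$\operatorname{Var}\big(T_{\Xi_{ij}}\phi_k(x)\big)\lesssim v_{ij},\qquad\operatorname{Var}\langle T_{\Xi_{ij}}\phi_k,\phi_k\rangle\lesssim\kappa_iv_{ij},\qquad v_{ij}=\frac{\kappa_j\ell}n\sup_x\int\frac{W_{ij}^2}{\nu_{ij}}\,dy,\tag{12}$$
with the convention $0/0=0$.

For $j=K$ we have $W_{iK}=1$ and $\nu_{iK}=rc_i$, so $v_{iK}\le\ell/(nc_i)$. For $j<K$, (7) and (4) give
$$\int(W_{ij}-1)^2\,dy=\|H_j^*h_i(x,\cdot)\|_2^2\lesssim2^{-\beta j}\ell^r .$$
Using $\beta>1$ and (3), we get
$$v_{ij}\lesssim\frac\ell n\cdot\frac{\ell^{r-1}}P\le\frac{\ell}{n(K+1)^4}.$$
As $\sum_ic_i^{-1/2}\lesssim1$, it follows that
$$\sum_{i,j}v_{ij}^{1/2}\lesssim\sqrt{\ell/n}.\tag{13}$$

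*Part 2.* The variable $T_\Xi\phi_k(x)$ is a centered Gaussian quadratic form, so its $q$-th moment is controlled by its variance. By (12), (13) and Minkowski's inequality, $\mathbb E\|T_\Xi\phi_k\|_q^2\lesssim\ell/n$. Proposition 1 gives
$$R_q\lesssim(\ell P)^{-\gamma}+\sqrt{\ell/n},$$
and (10) yields the assertion.

*Part 1.* For $i<K$ we have $\kappa_i\le1/P$. By (12) and (13), the terms with $i<K$ contribute a standard deviation $O(\sqrt{\ell/(nP)})$ to $\langle T_\Xi\phi_k,\phi_k\rangle$. By symmetry, so do those with $i=K$ and $j<K$. On the event in (d), Proposition 1 therefore gives
$$\hat\lambda-\lambda_k=\langle T_{\Xi_{KK}}\phi_k,\phi_k\rangle+\mathrm{Rem},\qquad\mathbb E|\mathrm{Rem}|\lesssim(\ell P)^{-\gamma}+\sqrt{\frac\ell{nP}}+\frac\ell n,\tag{14}$$
before clipping. The first term has variance $O(v_{KK})=O(1/n)$. Now use (10) and $\ell\le P$. The lower bounds in parts 1 and 2 are contained in Theorem 4.

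*Part 3.* Here $P\to\infty$, $\ell=o(P)$, $\ell=o(\sqrt n)$ and $\ell P/n^{1/(2\gamma)}\to\infty$. So the remainder in (14) is $o_{\mathbb P}(n^{-1/2})$.

The first term in (14) is the centered average of $\langle I_PY_l,\phi_k\rangle\langle I'_PY_l,\phi_k\rangle$ over $r\ell n_0\sim n$ curves. By (2) and the independence of the errors, each factor differs from $\langle Z_l,\phi_k\rangle$ by a Gaussian variable of variance $O(1/P)$. The central limit theorem for $\langle Z_l,\phi_k\rangle^2$ proves the claim for the unclipped eigenvalue. ∎

### 4.4 Proof of Theorem 6, part 1

The lower bound is contained in Theorem 4. For the upper bound put
$$P=\Big\lfloor\frac p{2d}\Big\rfloor,\quad J=\min\Big(P\lfloor\sqrt m\rfloor,\Big\lceil\Big(\frac{np}{\log(np)}\Big)^{\frac1{2\gamma+1}}\Big\rceil\Big),\quad Q=\Big\lceil\frac JP\Big\rceil,\quad R=\max\Big(1,\Big\lfloor\frac PJ\Big\rfloor\Big).$$
Let $\bar I$ and $\bar I'$ be the averages of $I_J^\zeta$ over two disjoint sets of $R$ offsets. Divide the $J$ cells into $Q$ groups of at most $\lceil J/Q\rceil$ cells.

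For each ordered pair $(E,F)$ of groups, form the grid of the $\bar I$-nodes in $E$ and the $\bar I'$-nodes in $F$. This gives $Q^2\le m$ grids of at most $p$ points. Each receives $n_0\asymp n/Q^2\gtrsim n^{1/3}$ centered curves.

On $E\times F$, let $\hat\Gamma(x,y)$ be the average of $\bar IY_l(x)\,\bar I'Y_l(y)$ over these curves. By (1) the bias is uniformly $O(J^{-\gamma})$. On the event in (d), $\Xi=\hat\Gamma-\mathbb E\hat\Gamma$ satisfies $\|\Xi\|_\infty\lesssim n^{-1/9}$. By Proposition 1 and the choice of $J$, it suffices to show that
$$\mathbb E\|T_\Xi\phi_k\|_\infty\lesssim n^{-1/2}+\sqrt{\frac{J\log n}{np}}.\tag{15}$$

For $x\in E$, the variable $T_\Xi\phi_k(x)$ is the centered sum of the $Qn_0$ independent variables $n_0^{-1}\bar IY_l(x)\,\xi_l$. Here $\xi_l=\int_F\phi_k\,\bar I'Y_l$ is Gaussian with standard deviation $O(1/Q)$. The function $T_\Xi\phi_k$ is a polynomial of degree less than $d$ on each cell. Its supremum is thus at most a constant times its maximum over $dJ$ nodes.

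If $Q\ge2$, then $Q\asymp J/p$. Bernstein's inequality and a union bound give the order $\sqrt{Q\log n/n}$, which proves (15).

If $Q=1$, split $\bar IY_l=\bar IZ_l+\bar I\varepsilon_l$. The second summand has variance $O(1/R)=O(J/p)$, and the same argument bounds its contribution by the second term in (15). For the first summand, $\bar I$ is bounded in the supremum norm, so we need only show that
$$\mathbb E\Big\|\frac1{n_0}\sum_l(Z_l\xi_l-\mathbb EZ_l\xi_l)\Big\|_\infty\lesssim n^{-1/2}.$$

We may normalize $\xi_l$ to unit variance. Write $Z_l=f\xi_l+Z_l^\perp$, where $\|f\|_\infty\le\sqrt L$ and $Z_l^\perp$ is independent of $\xi_l$. The part involving $f$ has the required order. Given the $\xi_l$, the sum $\sum_l\xi_lZ_l^\perp$ is distributed as $(\sum_l\xi_l^2)^{1/2}Z_1^\perp$. Finally,
$$\mathbb E\|Z_1^\perp\|_\infty\le\mathbb E\|Z\|_\infty\lesssim1$$
by Jensen's inequality and Dudley's entropy bound, because $\mathbb E(Z(x)-Z(y))^2\lesssim|x-y|$. ∎

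## Appendix: Proof of Theorem 6, part 2

We construct the design of Section 2.3 with grids that are too large, and then cut them into small ones. The following lemma does this without concentrating the weights.

**Lemma 7.** *Let $w$ be constant on the products of the cells of two equidistant partitions, which we call rows and columns. Suppose that $\|w\|_*\le1$ and that $w$ is supported on at most $Qp'$ rows and $Qp'$ columns, where $Q,p'\in\mathbb N$. Then $w$ is a sum of at most $3Q^2$ such step functions $w_\pi$, each supported on at most $p'$ rows and $p'$ columns, with*
$$\sum_\pi|w_\pi|=|w|,\qquad\|w_\pi\|_*\lesssim\frac{\log(2Qp')}Q.$$

*Proof.* By symmetry we may assume that the rows form the finer partition. Divide the columns into $Q$ bands $F$ of at most $p'$ columns. For $x$ in row $a$ put $\omega_{aF}=\int_F|w(x,y)|\,dy$. Write the restriction of $w$ to row $a$ and band $F$ as a sum of $\lceil Q\omega_{aF}\rceil$ equal parts. Each row has at most $2Q$ parts.

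A part contributes at most $1/Q$ to the absolute integral along its row. Since the rows are finer, it also contributes at most $1/Q$ to the absolute integral along any column.

Colour the parts independently and uniformly with $Q$ colours, and add the parts with the same band and colour. Each absolute row or column integral of such a sum is a sum of independent variables in $[0,1/Q]$, with expectation at most $1/Q$. There are at most $2(Qp')^3$ of these integrals. By (5), for some colouring all of them are $O(\log(2Qp')/Q)$.

Finally, cut each sum into pieces of at most $p'$ rows. This produces at most $Q^2+Qp'\cdot2Q/p'=3Q^2$ pieces. ∎

*Proof of Theorem 6, part 2.* Fix a small $\epsilon>0$. Choose $\theta\in(1/(2\gamma),1/\gamma)$ with
$$\frac1{1+\theta}<\frac\gamma{\gamma+1}+\frac\epsilon2,$$
and choose $\beta\in(\gamma,1/\theta)$. Let $J^*=n^{1/(2\gamma)}$ for the eigenvalue and $J^*=(np)^{1/(2\gamma+1)}$ for the FPC. Put
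$$J=\min\big(J^*,\rho_{m,p}^{-1/\gamma}\big).$$

If $m\le p^\theta$, Theorem 5 applies. If $m>p^\theta$ and $J\le p^{1+\theta}$, Theorem 5 with $\lfloor p^\theta\rfloor$ grids gives the claim. So let $m>p^\theta$ and $J>p^{1+\theta}$. Then $J\le mp\le m^{1+2\gamma}$, so it suffices to prove the bounds with a factor $J^{O(\epsilon)}$ in place of $m^\eta$. We may assume that $J$ is large.

Take $P=\lceil J^{1/(1+\theta)}\rceil\ge p$ and a power of two $\ell$ with $\ell P\asymp J^{1-\epsilon}$. Then $\ell\le P^\theta$, so (3) holds. Put $p'=\lfloor p/(4d)\rfloor$ and $Q=\lceil C_0P/p'\rceil\asymp P/p$.

Apply Lemma 7, after rescaling by a constant, to every weight $W_{ij,g}$ in (11). Each piece $w_\pi$ requires at most $4dp'\le p$ nodes, and these form its grid. The number of pieces is at most
$$\bar m=3Q^2r\ell(K+1)^2\le J^{\frac{2\gamma+1}{\gamma+1}}p^{-2}\le\min(m,n^{3/4}).$$
The first inequality holds for large $J$ by the choice of $\theta$. The second follows from the definition of $J$ and $\gamma\ge1$.

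Let $\omega_\pi=\iint|w_\pi|$ and $\Omega=\sum_\pi\omega_\pi\lesssim(K+1)^2$. Assign $\lfloor n/(2\bar m)+n\omega_\pi/(2\Omega)\rfloor$ curves to the piece $\pi$, and let $n_\pi$ be the resulting number of centered curves. Define $\hat\Gamma$ as in (11), with the pieces and their curves in place of the $W_{ij,g}$.

Again $\mathbb E\hat\Gamma=\tilde\Gamma$, and $\Xi=\hat\Gamma-\tilde\Gamma$ satisfies $\|\Xi\|_*\lesssim(K+1)^2n^{-1/9}$ on the event in (d). The products $D_iY(x)D'_jY(y)$ have bounded second moments, and the pieces are independent. Minkowski's inequality gives
$$\operatorname{Var}\big(T_\Xi\phi_k(x)\big)\lesssim\sum_\pi\frac1{n_\pi}\Big(\int|w_\pi(x,y)|\,dy\Big)^2\lesssim\frac{\bar m}n\cdot\frac{\log J}Q\,(K+1)^2\lesssim\frac{J\log^5J}{np},$$
$$\operatorname{Var}\langle T_\Xi\phi_k,\phi_k\rangle\lesssim\sum_\pi\frac{\omega_\pi^2}{n_\pi}\lesssim\frac{\Omega^2}n\lesssim\frac{\log^4J}n .$$
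The same bounds hold for the transpose, since Lemma 7 controls both marginals. Proposition 1 and Theorem 3 yield
$$R_2\lesssim J^{-\gamma(1-\epsilon)}+\sqrt{\frac{J\log^5J}{np}},\qquad R_\lambda\lesssim J^{-\gamma(1-\epsilon)}+\frac{\log^2J}{\sqrt n}+\frac{J\log^5J}{np}.$$
Since $J\le J^*$ and $J^{-\gamma}=\max((J^*)^{-\gamma},\rho_{m,p})$, both assertions follow. ∎
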